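# On the Likelihood Landscape of Gaussian Latent Trees with Vector-Valued Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian latent tree models are usually fitted by maximum likelihood, and in many applications every node is a vector. We ask whether the population likelihood can have spurious local maxima when the tree is known and the model is correct. The existing guarantee, due to Dagan, Daskalakis and Kandiros, covers scalar nodes, positive correlations and interior parameters. We settle the question for every tree and every node dimension $d$: spurious local maxima can occur if and only if $d\ge2$. For $d\geq 2$ they can be arbitrarily bad, they trap EM from open sets of initializations, and a binary tree can have exponentially many. We also show how to remove them. Over the larger model defined by the rank constraints of the tree, the truth is the only local maximum. A closed-form likelihood ascent reaches it in one sweep from almost every initialization.

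## 1 Introduction and Related Work

Latent trees explain the dependence among observed variables through a hierarchy of hidden ones. Gaussian latent trees with vector-valued nodes include multi-battery factor analysis [4], multiscale autoregressive processes [8, 12], and linear state-space models with time-varying coefficients. The standard fitting procedure is expectation-maximization (EM). A basic question is whether such a local method can be misled even with the correct structure and unlimited data.

Dagan, Daskalakis and Kandiros [6] posed this question for Gaussian latent trees. They asked for a description of the stationary points of the population likelihood, whether spurious ones exist, and when EM finds the truth. For scalar nodes and correlations in $(0,1)$, they proved that the truth is the only stationary point. They also proved that EM converges to it when there is one hidden node. For binary variables, Clancy, Lyu and Roch [5] proved strong concavity in a box around the truth when mutation probabilities are small.

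To our knowledge, the vector-valued case has remained open beyond two leaves, where it reduces to canonical correlation analysis [3]. Multiple maxima have been found for particular data sets [14, 16], but these examples do not address a correctly specified population likelihood. The analogous question for Gaussian mixtures was resolved by Jin et al. [11], who constructed bad local maxima with three components.

Our contributions are as follows.

- For every tree and every $d\ge2$, we construct an open set of true parameters with arbitrarily bad local maxima that trap EM. A binary tree with $n$ leaves can have $2^{\lfloor n/4\rfloor}-1$ of them.
- We show that the uniqueness theorem of [6] fails on every tree when $d\geq2$. When $d=1$ we extend it to arbitrary signs and to local maxima on the boundary. This gives a necessary and sufficient condition.
- We prove that a rank-constrained enlargement of the model has no spurious local maxima for any $d$, and we give a monotone method that finds the truth in one sweep.

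## 2 Preliminaries

### 2.1 Problem Setting

Throughout, $T$ is a tree with $n\ge3$ leaves whose internal vertices have degree at least three. It is *binary* if all these degrees equal three. Deleting an edge splits the leaves into two *branches* $A$ and $A^c$. A *tripod* is a subtree spanned by three leaves.

**Definition 1 (Gaussian Latent Tree).** Each vertex $v$ carries a vector $Z_v\in\mathbb R^d$. After a root is chosen,
$$Z_{\rm root}=\epsilon_{\rm root},\qquad Z_v=F_vZ_{\mathrm{pa}(v)}+\epsilon_v,$$
with independent $\epsilon_v\sim N(0,\Psi_v)$. Only the leaves, collected in $X$, are observed. The parameter space $\Theta$ consists of all $\theta=(F_v,\Psi_v)_v$ with $\Psi_v\succ0$, and $\Sigma(\theta)=\operatorname{Cov}(X)$. We call $\theta$ and $\Sigma(\theta)$ *regular* if every $F_v$ is invertible. The *model* $\mathcal M$ is the closure of $\Sigma(\Theta)$ among positive definite matrices.

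Neither $\mathcal M$ nor regularity depends on the root. Regular matrices are dense in $\mathcal M$. If all nodes are standardized, the edge matrices have norm at most one. Compactness therefore shows that $\mathcal M$ consists of the positive definite leaf covariances obtained by allowing $\Psi_v\succeq0$.

Let $\Sigma^*$ be the true covariance and write $K=\Sigma^{-1}$. Up to a constant, the negative population log-likelihood is the Kullback–Leibler divergence
$$D(\Sigma^*\|\Sigma)=\tfrac12\left[\operatorname{tr}(K\Sigma^*)-\log\det(K\Sigma^*)-nd\right].$$
It is strictly convex in $K$ and has compact sublevel sets. Its gradients are
$$\nabla_KD=\tfrac12(\Sigma^*-\Sigma),\qquad \nabla_\Sigma D=-\tfrac12K(\Sigma^*-\Sigma)K.\tag{1}$$

**Definition 2 (Spurious Solutions).** A *local maximizer* is a local minimizer of $D(\Sigma^*\|\cdot)$ on $\mathcal M$. A *stationary point* is a $\theta\in\Theta$ at which the gradient of $D(\Sigma^*\|\Sigma(\theta))$ vanishes. Either is *spurious* if its leaf covariance differs from $\Sigma^*$.

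An EM step from $\theta$ forms the law $Q(x,y)=p^*(x)p_\theta(y\mid x)$, where $y$ denotes the hidden nodes. It then minimizes $\mathrm{KL}(Q\|p_{\theta'})$ over $\theta'\in\Theta$ [13].

### 2.2 Comparison with the Scalar Setting

On a star, we standardize the hidden node and write
$$\Sigma=\Lambda\Lambda^\top+\Psi,\qquad \Sigma_{ab}=\Lambda_a\Lambda_b^\top\quad(a\ne b).\tag{2}$$
Here $\Lambda$ stacks the $d\times d$ matrices $\Lambda_a$, and $\Psi$ is block diagonal.

The coordinates of a hidden node share their parents and children. They can therefore be rotated without changing $\Sigma$ [7, Theorem 4]. When $d=1$, only a sign change remains [7, Theorem 2]. As a result, the three-leaf model has codimension $d(d-1)/2$, and it is full-dimensional only for scalar nodes. Definition 2 compares covariances, so it never counts a rotated copy of the truth as spurious.

## 3 Landscape Theory

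All proofs are in Appendix A.

### 3.1 Spurious Local Maxima on Every Tree

**Theorem 1 (Arbitrarily Bad Traps).** *Let $d\ge2$ and $\Gamma>0$, and suppose $T$ contains $m$ vertex-disjoint tripods. There are an open set $\mathcal N$ of positive definite matrices, containing regular members of $\mathcal M$, and disjoint relatively open sets $U_s\subset\mathcal M$ indexed by $s\in\{\pm1\}^m$, with the following property. For every $\Sigma^*\in\mathcal N$ and every $s$ with $q\ge1$ negative entries:*

*(i) $U_s$ contains a local maximizer, and $D(\Sigma^*\|\Sigma)>q\Gamma$ throughout $U_s$.*

*(ii) From a nonempty open set of initializations in $\Theta$, every EM iterate has its leaf covariance in $U_s$.*

The sets $U_s$ are separated by the signs of determinants of cross-covariance blocks. To change such a sign, a fitted model must make some direction of one leaf independent of the other two leaves of a tripod. We construct a wrongly oriented model that fits better than every model with such an independence.

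**Remark 1 (Number of Traps).** Every tree allows $m=1$. A binary tree allows $m\geq\lfloor n/4\rfloor$. To see this, root it in the middle of an edge and repeatedly remove a lowest subtree containing at least three of the remaining observed leaves. Each removed subtree contains a tripod and at most four such leaves.

**Remark 2 (Finite Samples).** The matrices in $\mathcal N$ need not belong to $\mathcal M$. If the truth lies in $\mathcal N$, so does the sample covariance with probability tending to one. Theorem 1 then applies to the empirical likelihood and to sample EM.

### 3.2 Spurious Solutions with Regular Parameters

The maximizers in Theorem 1 may have singular noise covariances. One might hope that a *regular* stationary point is always correct, as in [6]. This also fails.

**Theorem 2 (Regular Spurious Solutions).** *Let $d\ge2$.*

*(i) On every tree, some regular truth has a regular spurious stationary point.*

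*(ii) If $T$ has a vertex of degree at least four, the covariance of this point can be a strict local maximizer.*

**Example 1 (Example for Theorem 2).** Take three leaves, $d=2$, and
$$J_1=\begin{pmatrix}5&2\\2&1\end{pmatrix},\quad J_2=\begin{pmatrix}11/3&0\\0&1/2\end{pmatrix},\quad J_3=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},$$
$$B_1=\begin{pmatrix}11&10\\2&1\end{pmatrix},\quad B_2=\begin{pmatrix}5/3&0\\0&1/2\end{pmatrix},\quad B_3=\begin{pmatrix}11&-10\\-2&1\end{pmatrix}.$$
For $(a,b)=(1,2),(2,3),(3,1)$, multiplication gives
$$B_aB_b^\top-J_aJ_b=\Omega:=\begin{pmatrix}0&4\\-4&0\end{pmatrix}.\tag{3}$$
For small $\eta>0$, let the truth have $\Lambda_a^*=\eta B_a$ and $\Psi_a^*=\eta J_a+\eta^2(J_a^2-B_aB_a^\top)$. Then $\Lambda_a=\Psi_a=\eta J_a$ is a regular spurious stationary point. Its residual consists of skew-symmetric blocks, which would vanish for scalar nodes.

### 3.3 A Necessary and Sufficient Condition

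**Theorem 3 (Scalar Nodes with Arbitrary Signs).** *Let $d=1$ and let $\Sigma^*$ be regular. There is no spurious local maximizer on $\mathcal M$, including its boundary, and there is no regular spurious stationary point.*

Theorems 1–3 give the following classification.

**Corollary 1 (Dichotomy).** *For every tree, the following are equivalent:*

*(a) $d=1$.*

*(b) No regular truth has a spurious local maximizer.*

*(c) No regular truth has a regular spurious stationary point.*

## 4 Estimation Method

### 4.1 Objective

The two sides of an edge are independent given a $d$-dimensional node. Hence $\mathcal M$ is contained in
$$\mathcal R=\{\Sigma\succ0:\ \operatorname{rank}\Sigma_{A,A^c}\le d\text{ for every branch }A\}.$$
We propose to maximize the same likelihood over $\mathcal R$.

**Theorem 4 (No Spurious Maxima under Rank Constraints).** *For every $T$, every $d$ and every $\Sigma^*\in\mathcal R$, the only local minimizer of $D(\Sigma^*\|\cdot)$ on $\mathcal R$ is $\Sigma^*$.*

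No regularity or genericity is assumed. The result is a tree analogue of the uniqueness theorem for scalar ARMA likelihoods [2].

### 4.2 One-Sweep Likelihood Ascent

For a branch $A$, let $H_A=H_A(\Sigma)$ be the column space of $K_{A,A^c}$. At an internal vertex $u$ with outgoing branches $A_1,\dots,A_k$, let the columns of $W$ form a basis of $\bigoplus_aH_{A_a}$. The *update at $u$* is
$$K^+=K+W\left[(W^\top\Sigma^*W)^{-1}-(W^\top\Sigma W)^{-1}\right]W^\top.\tag{4}$$
This is a step of iterative proportional fitting [15] on the statistic $W^\top X$, which is chosen by the current iterate. A *sweep* fixes an internal root and updates each internal vertex once, children before parents.

**Theorem 5 (Exact Recovery in One Sweep).** *For any $\Sigma^*\succ0$, update (4) preserves $\mathcal R$ and does not decrease the likelihood. If $\Sigma^*\in\mathcal M$ is regular, then for Lebesgue-almost every $\theta\in\Theta$, one sweep started at $\Sigma(\theta)$ ends at $\Sigma^*$.*

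**Remark 3 (Relation to Spectral Methods).** Spectral and realization methods already use the low rank of these blocks [1, 8, 10], and Lemma 1 below uses their reconstruction identity. The sweep resembles alternating least squares for tensor trains [9]. What Theorems 4 and 5 add is a global guarantee for the Gaussian likelihood itself.

## 5 Conclusion

The node dimension alone decides whether a correctly specified Gaussian latent tree can have spurious likelihood maxima. They are absent for scalar nodes and occur on every tree in every higher dimension. Keeping only the rank constraints of the tree removes all of them.

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: A three-leaf truth.** Choose $0<\rho<\sigma<1$ with $\kappa:=-\frac12\log(1-\rho^2)>\Gamma$. Put
$$C=\operatorname{diag}(\rho,\sigma,\dots,\sigma),\qquad P=C+\eta(e_1e_2^\top+e_2e_1^\top),$$
where $\eta>0$ is small enough that $C^2\prec P\prec I$. Set $v=-e_1+(2/\eta)e_2$, $a=Pv$ and $b=Cv$. Then $a_1=2-\rho>0$ and $b_1=-\rho<0$. Obtaining these opposite signs is where $d\ge2$ is needed.

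In (2), take
$$\Lambda_1=P^{1/2},\qquad\Lambda_2=CP^{-1/2},\qquad\Lambda_3=\varepsilon e_1v^\top P^{1/2}.$$
For small $\varepsilon>0$ all three have norm below one. We can thus choose the noise so that each leaf has covariance $I$. Call the resulting covariance $S^\circ$.

Let $t$ be the first coordinate of $X_3$. Then
$$\operatorname{Cov}(X_1,X_2)=C,\qquad \operatorname{Cov}(X_1,t)=\varepsilon a,\qquad\operatorname{Cov}(X_2,t)=\varepsilon b.$$
The other coordinates of $X_3$ are independent of $(X_1,X_2,t)$. Write $f(S)=D(S^\circ\|S)$ for $S$ in the three-leaf model, and let $\mathsf I$ denote mutual information under $S^\circ$. We will use the identity
$$\beta:=\frac{(a_1-\rho b_1)^2}{1-\rho^2}-a_1^2=\frac{(b_1-\rho a_1)^2}{1-\rho^2}-b_1^2.$$

**Step 2: The cost of a zero determinant.** If $\det S_{12}=0$, one of the first two loading matrices of $S$ is singular. Suppose it is the first. Then for some unit vector $\alpha$, the variable $\alpha^\top X_1$ is independent of $(X_2,X_3)$ under $S$. Marginalization cannot increase divergence, and the divergence to a product law is at least the mutual information. Hence
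$$f(S)\ge \mathsf I(\alpha^\top X_1;X_2,X_3)=-\tfrac12\log(1-\alpha^\top M\alpha),$$
where
$$M=C^2+\frac{\varepsilon^2(a-Cb)(a-Cb)^\top}{1-\varepsilon^2|b|^2}.$$
The smallest eigenvalue of $C^2$ is simple, so $\lambda_{\min}(M)=\rho^2+\varepsilon^2(a_1-\rho b_1)^2+O(\varepsilon^4)$. The other case exchanges $a$ and $b$. Therefore
$$\kappa_0:=\min_{\det S_{12}=0}f(S)\ \ge\ \kappa+\tfrac12\varepsilon^2\left(\beta+\min\{a_1^2,b_1^2\}\right)-O(\varepsilon^4).\tag{5}$$

**Step 3: A better fit with negative determinant.** Write $X_1=(w,u)$ with $w$ scalar, and put $Y=(t,u)\in\mathbb R^d$. Let $S'$ be the covariance under which each pair $(Y,X_i)$ keeps its law and the three leaves are independent given $Y$. This matrix is positive definite and belongs to the three-leaf model, with hidden node $Y$.

We have $\det\operatorname{Cov}(X_1,Y)=\varepsilon a_1$ and $\det\operatorname{Cov}(X_2,Y)=\varepsilon b_1\sigma^{d-1}$. Thus
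$$\det S'_{12}=\frac{\varepsilon^2a_1b_1\sigma^{d-1}}{\det\operatorname{Cov}(Y)}<0.$$
The chain rule gives
$$\begin{aligned}f(S')=\mathsf I(w;X_2\mid t,u)&=\mathsf I(w;X_2\mid u)+\mathsf I(w;t\mid u,X_2)-\mathsf I(w;t\mid u)\\&=\kappa+\frac{\varepsilon^2(a_1-\rho b_1)^2}{2(1-\rho^2)}-\frac{\varepsilon^2a_1^2}{2}+O(\varepsilon^4).\end{aligned}$$
This equals $\kappa+\frac12\varepsilon^2\beta+O(\varepsilon^4)$. By (5), we can fix $\varepsilon$ so that
$$\kappa_-:=\min_{\det S_{12}\le0}f(S)<\kappa_0.\tag{6}$$

We also have $\kappa_-\ge\kappa$. Indeed, let $\det S_{12}\le0$, and join the $(X_1,X_2)$-marginals of $S^\circ$ and $S$ by a segment of precision matrices. At some point of the segment the cross-covariance is singular. The divergence there is at least $\min_{|\alpha|=1}\mathsf I(\alpha^\top X_1;X_2)=\kappa$. Along the segment the divergence is convex, nonnegative and initially zero, so its final value is at least $\kappa$.

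**Step 4: General trees.** Any product of three-leaf models on the $m$ tripods, with independent standard variables at the other leaves, lies in $\mathcal M$. To realize it, copy each central node along the hidden vertices of its tripod and set the edge matrices outside the tripods to zero. Let $\Sigma^\circ$ be the product with $S^\circ$ on every tripod.

For $\Sigma\in\mathcal M$, let $\Sigma^{[j]}$ be the covariance of the $j$th triple of leaves conditional on all earlier triples. Its three leaves lie in different branches at the center of the tripod. They are therefore independent given that center and the earlier triples. So $\Sigma^{[j]}$ belongs to the three-leaf model. The chain rule, with the nonnegative contributions of the conditional means dropped, gives
$$D(\Sigma^\circ\|\Sigma)\ge\sum_{j=1}^mf(\Sigma^{[j]}).\tag{7}$$

Define
$$U_s=\{\Sigma\in\mathcal M:\ s_j\det\Sigma^{[j]}_{12}>0\text{ for all }j\}.$$
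Closures and boundaries are taken in $\mathcal M$. By (7) and the product construction, the minimum of $D(\Sigma^\circ\|\cdot)$ on $\overline{U_s}$ is $q\kappa_-$. On $\partial U_s$ one determinant vanishes, so the minimum there is at least $(q-1)\kappa_-+\kappa_0$. Consequently, at $\Sigma^*=\Sigma^\circ$,
$$q\Gamma<\min_{\overline{U_s}}D(\Sigma^*\|\cdot)<\min_{\partial U_s}D(\Sigma^*\|\cdot).\tag{8}$$

Both minima are continuous in $\Sigma^*$. Indeed, after $\frac12\log\det\Sigma^*$ is added, each is an infimum of affine functions, hence a finite concave function on the positive definite cone. So (8) holds, for all $s$ with $q\geq1$, on a neighborhood $\mathcal N$ of $\Sigma^\circ$. This neighborhood contains regular matrices by density. A minimizer over $\overline{U_s}$ lies in the open set $U_s$, which proves (i).

**Step 5: EM cannot leave.** Consider the parameters $\theta\in\Theta$ with $\Sigma(\theta)\in U_s$ whose divergence is below the right side of (8). They form a nonempty open set.

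Let $\theta'$ be the EM update of such a $\theta$. The joint precision matrices of members of $\Theta$ are the positive definite matrices with the block sparsity of $T$, and they form a convex set. Let $\theta_r$, $0\le r\le1$, be the segment from $\theta$ to $\theta'$ in these coordinates. Marginalization and convexity give
$$D(\Sigma^*\|\Sigma(\theta_r))\le\mathrm{KL}(Q\|p_{\theta_r})\le\mathrm{KL}(Q\|p_\theta)=D(\Sigma^*\|\Sigma(\theta)).$$
The path $\Sigma(\theta_r)$ therefore never meets $\partial U_s$. So $\theta'$ belongs to the same open set, and (ii) follows by induction. ∎

### A.2 Proof of Theorem 2

We treat stars with $k$ leaves and then embed them in $T$.

**Step 1: Three leaves.** Use Example 1. If $d>2$, append an identity block to every $J_a$ and $B_a$. The $J_a$ are positive definite and the $B_a$ are invertible, so both parameters are regular for small $\eta$.

The residual $R=\Sigma^*-\Sigma$ is nonzero and has zero diagonal blocks. Let $L=\Psi^{-1}\Lambda$, which is a stack of three identity matrices. By (3) and $\Omega^\top=-\Omega$, we have $RL=0$. The Woodbury formula gives $K=\Psi^{-1}-L(I+\Lambda^\top L)^{-1}L^\top$, and hence
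$$KRK=\Psi^{-1}R\Psi^{-1}.$$
This matrix has zero diagonal blocks and annihilates $\Lambda$. By (1), the gradients in $\Psi$ and $\Lambda$ vanish.

**Step 2: A degenerate base point for $k\ge4$.** We perturb a covariance that has many exact fits, a strategy also used for matrix completion in [17]. Write $\Phi(\Lambda,\Psi)$ for the map (2), and let $(a,j)$ denote coordinate $j$ of leaf $a$. Define the groups
$$G_1=\{(1,1),(2,1)\},\qquad G_2=\{(3,2),(4,2)\},\qquad G_j=\{(a,j):a\le k\}\quad(3\le j\le d).$$
Each remaining coordinate forms a singleton group.

Let column $j$ of $\Lambda$ be supported on $G_j$, with entries $(\tau_j,1/\tau_j)$ for $j\le2$ and all ones for $j\ge3$. Take $\Psi$ diagonal so that every variance is $2$. For $\tau_1,\tau_2$ near one, $\Psi\succ0$ and all these parameters have the same covariance $\Sigma_0$. It is block diagonal over the groups.

Use the whitened norm $\|E\|=\|\Sigma_0^{-1/2}E\Sigma_0^{-1/2}\|_F$. For $j\le2$, the whitened column $j$ has direction $e(\phi_j)=(\cos\phi_j,\sin\phi_j)$ in a suitable orthonormal basis of $\mathbb R^{G_j}$, with $\phi_j=0$ at $\tau_j=1$. We use $\phi=(\phi_1,\phi_2)$ as coordinates and call the parameter $\theta_0(\phi)$.

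The differential $d\Phi$ at $\theta_0(\phi)$ splits over pairs of groups. In its kernel, entries within a leaf determine $\delta\Psi$. The other entries impose the following conditions.

- Within $G_j$, the relative changes of any two loadings sum to zero. This leaves one dimension for $j\le2$ and none for $j\ge3$.
- Between $G_j$ and a singleton, the change in column $j$ at that singleton is zero, because $G_j$ meets two leaves.
- For $x\in G_i$ and $y\in G_j$ in different leaves, with $i\neq j$, we have $\delta\Lambda_{yi}/\Lambda_{yj}=-\delta\Lambda_{xj}/\Lambda_{xi}$. These pairs form a connected bipartite graph, so only one rotation remains.

Thus the kernel is spanned by the two $\phi$-directions and the rotations. Fix a complement $V$ of this kernel at $\phi=0$. Modulo rotation, $(\phi,z)\mapsto\theta_0(\phi)+z$ with $z\in V$ is a local chart.

**Step 3: The perturbation.** For small $s>0$, let $c^2=9(k-2)/(2s^2)$. Define a symmetric matrix $E$ by its whitened blocks:

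- $c\operatorname{diag}(1,-\tan^2s)$ between $G_1$ and $G_2$;
- $e(s)$ between $G_j$ and each of the $k-2$ singletons $(a,j)$, for $j=1,2$;
- zero elsewhere.

None of the nonzero blocks contains an entry within a leaf. On the first block, the image of $d\Phi$ is $\{e(\phi_1)x^\top+ye(\phi_2)^\top\}$, the orthogonal complement of $e(\phi_1)^\perp(e(\phi_2)^\perp)^\top$. On a block of the second kind, it is spanned by $e(\phi_j)$. The squared distance from $E$ to the image is therefore $2g(\phi)$, where
$$g(\phi)=c^2(\sin\phi_1\sin\phi_2-\tan^2s\cos\phi_1\cos\phi_2)^2+(k-2)\sum_{j=1}^2\sin^2(\phi_j-s).$$

As $s\to0$, with all derivatives on compact sets,
$$\frac{g(sx,sy)}{(k-2)s^2}\longrightarrow\tfrac92(xy-1)^2+(x-1)^2+(y-1)^2.$$
At $(-2/3,-2/3)$ the limit has a positive value, zero gradient and Hessian $\left(\begin{smallmatrix}6&-1\\-1&6\end{smallmatrix}\right)$. Fix $s$ small enough that $g$ has a nondegenerate local minimum $\hat\phi=O(s)$ with $g(\hat\phi)>0$.

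Since $g(s,s)=0$, we can write $E=d\Phi(z^*)$ at $\theta_0(s,s)$. Take $\Sigma^*_\varepsilon=\Phi(\theta_0(s,s)+\varepsilon z^*)$. The function
$$(\varepsilon,\phi,z)\longmapsto\varepsilon^{-2}D\big(\Sigma_\varepsilon^*\,\|\,\Phi(\theta_0(\phi)+\varepsilon z)\big)$$
extends smoothly to $\varepsilon=0$, where it equals $\frac14\|E-d\Phi_{\theta_0(\phi)}z\|^2$. This is a strictly convex quadratic in $z\in V$ with minimum $g(\phi)/2$. It thus has a nondegenerate local minimum $(\hat\phi,\hat z)$ of positive value. By the implicit function theorem, this minimum persists for small $\varepsilon>0$.

Both the truth and this minimizer are regular. Their noise covariances remain positive definite. In each $\Lambda_a$, divide the singleton rows by $\varepsilon$ and let $\varepsilon\to0$. The limit is diagonal, since $E$ vanishes between $G_i$ and a singleton $(a,j)$ when $i\ne j$. Its singleton entries are nonzero multiples of $1$ for the truth and of $\cos(\hat\phi_j-s)$ for the minimizer. Hence all the $\Lambda_a$ are invertible for small $\varepsilon$.

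Near a regular covariance, the formulas
$$\Lambda_1\Lambda_1^\top=\Sigma_{12}\Sigma_{32}^{-1}\Sigma_{31},\qquad\Lambda_a=\Sigma_{a1}\Lambda_1^{-\top}\quad(a\neq1)$$
recover the parameters continuously up to rotation. We have therefore found a strict spurious local maximizer on the star model.

**Step 4: Embedding.** Root $T$ at a vertex $u$ of degree $k$, with children $v_1,\dots,v_k$. On every edge below these children, take $F=I$ and $\Psi=\delta I$.

Generalized least squares gives an invertible linear map from the leaves below $v_a$ to a pair $(Z_{v_a}+\xi_a,\zeta_a)$. Here $\xi_a$ and $\zeta_a$ are independent functions of the noise below $v_a$, and $\operatorname{Cov}(\xi_a)=O(\delta)$. If $v_a$ is a leaf, then $\xi_a=0$ and $\zeta_a$ is absent.

Given a regular star parameter, assign the edge $uv_a$ the matrix $\Lambda_a$ and the noise covariance $\Psi_a-\operatorname{Cov}(\xi_a)$. Do this for the truth and for the spurious point, with the same small $\delta$. Both tree parameters are regular. Under each, the statistics $Z_{v_a}+\xi_a$ have the corresponding star law. The vector $\zeta$ is independent of them and has the same law in both cases.

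Keep these linear maps fixed. Under any tree parameter the statistics follow a star model, whose parameters depend smoothly on $\theta\in\Theta$. By the chain rule, the tree divergence is the star divergence plus a nonnegative conditional divergence for $\zeta$. The latter vanishes at the constructed point, and so does its gradient. Stationarity and local minimality therefore carry over.

Strictness also carries over, since equality forces both the law of the statistics and the conditional law of $\zeta$ to be unchanged. Taking $u$ of maximum degree proves (i) and (ii). ∎

### A.3 A Gluing Lemma

The identity $\Sigma K=I$ gives $K_{A,A^c}=-\Sigma_{AA}^{-1}\Sigma_{A,A^c}K_{A^cA^c}$. Hence
$$H_A=\Sigma_{AA}^{-1}\operatorname{col}(\Sigma_{A,A^c}),\qquad\dim H_A=\operatorname{rank}\Sigma_{A,A^c}.\tag{9}$$
The definition of $H_A$ also gives the following nesting property:
$$A'\subseteq A\quad\Longrightarrow\quad H_A|_{A'}\subseteq H_{A'}.\tag{10}$$
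For a connected set $\mathcal C$ of vertices, let $W_{\mathcal C}$ be the direct sum of the coordinate spaces of the leaves in $\mathcal C$ and the spaces $H_A$ of the branches hanging from $\mathcal C$.

**Lemma 1.** *Let $\Sigma,\Sigma^*\in\mathcal R$, and let $\mathcal E$ be a set of edges across which $\Sigma$ has rank exactly $d$. If $\Sigma$ and $\Sigma^*$ agree as bilinear forms on $W_{\mathcal C}$ for every component $\mathcal C$ of $T-\mathcal E$, then $\Sigma=\Sigma^*$.*

*Proof.* We induct on $|\mathcal E|$. The empty case is immediate. Take an edge of $\mathcal E$ with branches $A,B$, and let $\mathcal C,\mathcal C'$ be the adjacent components on these two sides. Write
$$W_{\mathcal C}=V\oplus H_B,\qquad W_{\mathcal C'}=V'\oplus H_A,$$
with $V$ supported on $A$ and $V'$ on $B$. By (10), $H_A\subseteq V$ and $H_B\subseteq V'$.

Factor $\Sigma_{AB}=U_AU_B^\top$, where both factors have $d$ independent columns. By (9), the pairing of $H_A$ with $H_B$ under $\Sigma$ has the invertible matrix
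$$(U_A^\top\Sigma_{AA}^{-1}U_A)(U_B^\top\Sigma_{BB}^{-1}U_B).$$
On $V\times V'$ both forms have rank at most $d$. They agree on $H_A\times V'$ and on $V\times H_B$. A matrix of rank at most $d$ with an invertible $d\times d$ block $M_{11}$ satisfies $M_{22}=M_{21}M_{11}^{-1}M_{12}$. So the forms agree on $V\times V'$, and hence on $V\oplus V'=W_{\mathcal C\cup\mathcal C'}$. We may now remove the edge from $\mathcal E$. ∎

### A.4 Proof of Theorem 3

The reduction to local equations at a hidden node follows the approach of [6]. The additional work concerns signs and boundary points.

We induct on the number of leaves, suppressing vertices of degree two when passing to subtrees. With one or two leaves the model contains all positive definite matrices, and strict convexity in $K$ applies. Let $\Sigma$ be a local maximizer, represented by edge correlations $\rho_e\in[-1,1]$. All hidden variables, fitted or true, are standardized.

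**Step 1: No correlation is zero.** Suppose $\rho_e=0$, and let $A,B$ be the branches of $e$. Among covariances that make $A$ and $B$ independent, the divergence is a constant plus the two marginal divergences. Both marginals are thus local maximizers for their subtrees, and by induction both are correct.

So $\Sigma$ is obtained from the truth by setting one correlation to zero. The segment from $\Sigma$ to $\Sigma^*$ lies in $\mathcal M$. With $R=\Sigma^*-\Sigma\neq0$, the derivative of $D$ along it is $-\frac12\operatorname{tr}(KRKR)<0$, a contradiction.

**Step 2: Local optimality conditions.** Change signs and rescale the leaves so that all $\rho_e>0$ and $\Sigma$ has unit diagonal. Transform the truth in the same way. A *cell* is a component of the graph formed by the vertices of $T$ and the edges with $\rho_e=1$. Since $\Sigma\succ0$, a cell contains at most one leaf.

Fix a cell $\mathcal C$ containing an internal vertex, and let $Y$ be its common variable. For the branches $A_1,\dots,A_k$ hanging from it, write $X_{A_a}=v_aY+\text{noise}$, with noise covariance $N_a$. The connecting correlation lies in $(0,1)$, so $v_a\ne0$ and $N_a\succ0$. Define
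$$h_a=v_a^\top N_a^{-1}X_{A_a},\qquad J_a=v_a^\top N_a^{-1}v_a>0,\qquad \mu=\mathbb E_\Sigma[Y\mid X].$$
Pad $v_a$ with zeros and put $v=\operatorname{Cov}(X,Y)$. Then $v^\top KX=\mu$. Since $\operatorname{Cov}(X,h_a-J_aY)=v_a$, we also have $v_a^\top KX=h_a-J_a\mu$.

Root the model in $\mathcal C$. The directions $vv^\top$, $v_av^\top+vv_a^\top$ and $v_av_a^\top$ are feasible with either sign. They change, respectively, the variance of $Y$, the coefficient entering branch $a$, and the noise on that edge. Let $\Delta=\operatorname{Cov}_{\Sigma^*}-\operatorname{Cov}_\Sigma$ and $\Delta_{ab}=\Delta(h_a,h_b)$. By (1),
$$\Delta(\mu,\mu)=0,\qquad\Delta(h_a,\mu)=0,\qquad\Delta_{aa}=0.\tag{11}$$

Now take an edge inside $\mathcal C$, and let $I$ index the branches on a side that contains no leaf of $\mathcal C$. Adding noise on that edge gives the feasible direction $v_Iv_I^\top$, where $v_I=\sum_{a\in I}v_a$. Together with (11), this yields
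$$\sum_{a,b\in I}\Delta_{ab}\le0.\tag{12}$$

**Step 3: The cell contains no leaf.** Suppose it contains a leaf $X_0$. Then $\mu=X_0$, which has true variance one by (11). Choose $w\in\mathcal C$ farthest from this leaf. At least two branches hang directly from $w$. Let $I$ index all of them.

Let $r$ be the true correlation of $X_0$ and $Z_w$, so that $0<|r|<1$. For $a\in I$, (11) gives $\operatorname{Cov}^*(h_a,Z_w)=J_a/r$. Thus, for distinct $a,b\in I$,
$$\Delta_{ab}=J_aJ_b(r^{-2}-1)>0.$$
This contradicts (12).

**Step 4: The signs agree.** Now $\mu=(1+\sum_aJ_a)^{-1}\sum_ah_a$, so the rows of $(\Delta_{ab})$ sum to zero. For any edge meeting $\mathcal C$, with induced split $I|I^c$, (11) and (12) give
$$\Delta(h_I,h_{I^c})\ge0,\qquad\text{where }h_I=\sum_{a\in I}h_a.\tag{13}$$
Under $\Sigma$, distinct $h_a,h_b$ have covariance $J_aJ_b>0$. Hence $\operatorname{Cov}^*(h_I,h_{I^c})>0$.

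At $w\in\mathcal C$, let $I_1,\dots,I_l$ be the sets of branches in the different directions. Put $\beta_i=\operatorname{Cov}^*(h_{I_i},Z_w)$. We have just shown that $\beta_i(\sum_j\beta_j-\beta_i)>0$. So every $\beta_i$ has the sign of $\sum_j\beta_j$. Choose the sign of the true $Z_w$ to make them all positive.

For an edge $ww'$ inside $\mathcal C$, with $I$ on the side of $w$,
$$\rho^*_{ww'}\operatorname{Cov}^*(h_I,h_{I^c})=\operatorname{Cov}^*(h_I,Z_{w'})\operatorname{Cov}^*(h_{I^c},Z_w)>0.$$
The true correlations inside $\mathcal C$ are therefore positive as well.

**Step 5: The local covariances agree.** For $a\ne b$, it follows that $c_{ab}:=\operatorname{Cov}^*(h_a,h_b)$ is positive. Moreover, for suitable numbers $\gamma_a$,
$$\log\frac{c_{ab}}{J_aJ_b}=\gamma_a+\gamma_b+\sum_{e\subset\mathcal C\text{ separating }a,b}\log\rho_e^*.$$
Multiply by $\Delta_{ab}=c_{ab}-J_aJ_b$ and sum. The zero row sums remove the $\gamma_a$, and (13) gives
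$$\sum_{a<b}(c_{ab}-J_aJ_b)\log\frac{c_{ab}}{J_aJ_b}=\sum_{e\subset\mathcal C}\Delta(h_{I_e},h_{I_e^c})\log\rho_e^*\le0.$$
Every term on the left is nonnegative, so every $\Delta_{ab}$ vanishes.

By (9), the coefficient vector of $h_a$ spans $H_{A_a}$. Apply Lemma 1 to the edges that join two internal vertices and have $\rho_e<1$. It gives $\Sigma=\Sigma^*$.

At a regular stationary point all cells are single vertices and (11) holds. Steps 4 and 5 then apply without any use of (12). ∎

### A.5 Proof of Theorem 4

Let $\Sigma$ be a local minimizer on $\mathcal R$, and let $\mathcal E$ consist of all edges across which it has rank $d$. Fix a component $\mathcal C$ of $T-\mathcal E$ and a vector $w\in W_{\mathcal C}$.

We claim that $(K+tww^\top)^{-1}\in\mathcal R$ for small $t$ of either sign. By (9), ranks can be checked on the precision matrix. Across an edge inside $\mathcal C$, the rank was at most $d-1$ and increases by at most one. For any other edge, let $A$ be its branch facing away from $\mathcal C$. By (10), $w|_A\in H_A$, so the columns of the new block still lie in $H_A$. This proves the claim.

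Equation (1) now gives $w^\top(\Sigma^*-\Sigma)w=0$ for every $w\in W_{\mathcal C}$. Polarization and Lemma 1 finish the proof. ∎

### A.6 Proof of Theorem 5

Put $z=W^\top X$. Update (4) replaces the density $p(x)$ by $p(x)p^*(z)/p(z)$. It therefore reduces the divergence by $\mathrm{KL}(p_z^*\|p_z)\ge0$. By (10), $H_A(\Sigma^+)\subseteq H_A(\Sigma)$ for every branch $A$ facing away from $u$. Hence $\Sigma^+\in\mathcal R$.

Now let $\Sigma^*=\Sigma(\theta^*)$ be regular. It has rank $d$ across every edge. For each branch $A$, fix $d$ columns of $K_{A,A^c}$ that are independent at $\Sigma^*$, and use these columns to form $W$.

With this choice, each iterate of the sweep is a rational function of the initialization $\theta$. It is defined at $\theta^*$ and equals $\Sigma^*$ there. The Gram determinants of the selected columns are thus nonzero rational functions. Outside a null set of initializations, all ranks remain $d$ throughout the sweep. Fix such an initialization.

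Let $h_A$ collect the statistics $w^\top X_A$ for $w$ in a basis of $H_A$. The density couples $A$ to $A^c$ only through $h_A$, so $X_A$ and $X_{A^c}$ are independent given $h_A$. Let $A_v$ denote the leaves below $v$. Call a non-root vertex $v$ *solved* if $H_{A_v}(\Sigma)=H_{A_v}(\Sigma^*)$ and the conditional law of $X_{A_v}$ given $h_{A_v}$ is the true one.

Leaves are solved because their spaces are all of $\mathbb R^d$. A solved vertex $v$ stays solved under updates outside its subtree. Indeed, $H_{A_v}$ cannot change without losing dimension, and the factor multiplying the density depends on $X_{A_v}$ only through $h_{A_v}$.

Suppose we update a non-root vertex $u$ whose children are solved. Write $A=A_u$ and $B=A^c$. After the update, $z$ has its true law, and the child branches have their true conditional laws given $z$. So $(X_A,h_B)$ has its true law. Since $X_A$ and $X_B$ remain independent given $h_B$,
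$$\Sigma^+_{AA}=\Sigma^*_{AA},\qquad\operatorname{col}\Sigma^+_{AB}\subseteq\operatorname{col}\operatorname{Cov}^*(X_A,h_B)\subseteq\operatorname{col}\Sigma^*_{AB}.$$
The outer spaces both have dimension $d$, so they coincide. By (9), $u$ is solved.

When the sweep reaches the root, all its children are solved. The last update makes the law of $z$ correct, and with it the law of $X$. ∎

## B Limitations

Our counterexamples have some weak edges, and we give no quantitative lower bound on the probability that a random initialization falls into a trap. For binary trees with $d\ge2$, we obtain spurious local maximizers and regular spurious stationary points, but we do not decide whether a spurious local maximizer can itself be regular. Theorem 3 concerns the landscape and makes no claim about the convergence of EM. Finally, when the sweep is run on a sample covariance, its output lies in $\mathcal R$ but need not lie in $\mathcal M$.
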